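\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Conv}{\xrightarrow{\mathrm{d}}}
\newcommand{\Lam}{\Lambda_N}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{The Sharp Threshold for Spike Irrelevance\\
in the Complex Ginibre Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
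Let $M_N$ be the largest real part of an eigenvalue of
$X_N+\sigma_N vv^*$, where $X_N$ is a complex Ginibre matrix,
$v$ is a unit vector and $\sigma_N\in[0,1]$ may depend on $N$.
We prove the following.
\textbf{(a)} $M_N$ obeys the Gumbel law of the unspiked matrix, with the
same normalization, if and only if
$(1-\sigma_N)(N/\ln N)^{1/4}\to\infty$.
If $(1-\sigma_N)^2\sqrt{2N/\ln N}\to\alpha\in(0,\infty)$, then for
$\alpha>1$ the limit is shifted by $\ln\frac{\alpha}{\alpha-1}$, while for
$\alpha\le1$ the leading order of $M_N-1$ is multiplied by
$\frac12(\alpha+\alpha^{-1})$.
\textbf{(b)} With a new explicit normalization, a Gumbel law holds whenever
$N^{1/3}(1-\sigma_N)\to\infty$.
\textbf{(c)} Both results extend to Hermitian spikes of bounded rank and norm.
For non-normal spikes of bounded rank and norm we find the asymptotic law of
$M_N$ when the distance $d_N$ of the spike to instability satisfies
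$d_N\gg N^{-1/3}\ln N$.
\textbf{(d)} For centered complex i.i.d.\ entries with variance $1/N$, zero
pseudo-variance, a bounded density and all moments, such spikes are
irrelevant when $d_N\ge N^{-1/4+\epsilon}$.
The exponent $1/4$ is optimal by (a).
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_N$ be an $N\times N$ matrix with i.i.d.\ $\mathcal{CN}(0,1/N)$
entries, and let $M_N^{(0)}$ be the largest real part of its eigenvalues.
Write $\varphi$ and $\Phi$ for the standard normal density and distribution
function. Define $u_*=u_*(N)>0$ by
\begin{equation}\label{eq:ustar}
 N^{1/4}\varphi(u_*)=2\sqrt\pi\,u_*^{5/2},
\end{equation}
so that $u_*^2=\frac12(\ln N-5\ln\ln N-\ln(2\pi^4))+o(1)$.
\citet{bender} proved that
\begin{equation}\label{eq:pure}
 S_N^{(0)}:=u_*\bigl(2\sqrt N(M_N^{(0)}-1)-u_*\bigr)\Conv G,
 \qquad \Prob(G\le a)=e^{-e^{-a}}.
\end{equation}
\citet{cesx} gave a short proof, \citet{huma} found the rate of
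convergence, and \citet{cex2} extended \eqref{eq:pure} to general complex
i.i.d.\ entries.

A spike $\sigma vv^*$ with fixed $\sigma>1$ creates an outlier near
$\sigma$ \citep{tao,bc}. For fixed $\sigma\in[0,1)$, the main theorem of
\citet{wu} states that the spike is irrelevant: \eqref{eq:pure} also holds for
$X_N+\sigma vv^*$. (In that paper's notation $u_*=2t_N^*+o(1/t_N^*)$, so the
two normalizations are equivalent.)

For spikes at or near the unit circle, \citet{lz} found new edge correlation
kernels, including interpolating ones in which the scale $N^{-1/4}$ already
appears. These limits concern windows of diameter $O(N^{-1/2})$ centered on the
circle. Such windows do not contain the rightmost eigenvalue.
\citet{fyodorov} studied the mean density of the rank-one model and the
emerging outlier.

We determine exactly how close to $1$ the spike can be while remaining
irrelevant, and what replaces \eqref{eq:pure} beyond that point.

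\subsection{Main Results}

Fix an integer $r\ge1$ and a constant $K\ge1$. Throughout,
\[
 A_N=X_N+UPU^*,\qquad P\in\C^{r\times r},\quad \|P\|\le K,\qquad
 U\in\C^{N\times r},\quad U^*U=I,
\]
where $P$ and $U$ are deterministic and may depend on $N$. Every perturbation
of bounded rank and norm has this form. The model of \citet{wu} is $r=1$,
$P=\sigma$. The matrix $X_N$ is Ginibre, except in Theorem~\ref{thm:iid} and
Section~\ref{sec:iid}. Put
\[
 M_N=\max_i\Real\lambda_i(A_N),\qquad
 S_N=u_*\bigl(2\sqrt N(M_N-1)-u_*\bigr).
\]
Let $s(z)$ be the least singular value of $z-P$, let $R(z)=(z-P)^{-1}$, and set
\[
 d_N=\inf_{\Real z\ge1}s(z),\qquad
 \alpha_N=d_N^2\sqrt{\frac{2N}{\ln N}}.
\]
The number $d_N$ is the distance to instability of $P-I$ \citep{te}.
If $P$ is Hermitian with largest eigenvalue $\sigma_1\le1$, then
$d_N=s(1)=1-\sigma_1$.

\begin{theorem}[Sharp threshold for spike irrelevance]\label{thm:main}
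Let $P$ be Hermitian, with $N$-dependent eigenvalues
$1\ge\sigma_1\ge\dots\ge\sigma_r$.
\begin{enumerate}[label=(\alph*)]
\item $S_N\Conv G$ if and only if $(1-\sigma_1)(N/\ln N)^{1/4}\to\infty$.
\item If $\liminf\alpha_N>1$, then
\[
 S_N+\sum_{j=1}^r\ln\Bigl(1-\frac1{(1-\sigma_j)^2}
 \sqrt{\frac{\ln N}{2N}}\Bigr)\Conv G.
\]
\item If $\limsup\alpha_N\le1$, then $S_N\to+\infty$ in probability.
If $\alpha_N\to\alpha\in(0,1]$, then
\[
 M_N=1+\Bigl(\frac{\alpha+\alpha^{-1}}2+o_{\Prob}(1)\Bigr)
 \sqrt{\frac{\ln N}{8N}}.
\]
\end{enumerate}
\end{theorem}

The Gumbel shape persists far beyond this threshold. Below, $\mathcal N$ is a
standard real normal variable and $\mathsf e_1,\dots,\mathsf e_r$ are
exponential variables of mean one, all independent.

\begin{theorem}[Gumbel law for $1-\sigma_1\gg N^{-1/3}$]\label{thm:gumbel}
Let $P$ be as in Theorem~\ref{thm:main}, and assume
$N^{1/3}(1-\sigma_1)\to\infty$. Put $\beta_j=\sqrt N(1-\sigma_j)^2$, and let
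$u_N$ be the unique positive solution of
\begin{equation}\label{eq:uN}
 N^{1/4}\,\Prob\Bigl(\mathcal N+\sum_{j=1}^r\frac{\mathsf e_j}{\beta_j}>u\Bigr)
 =2\sqrt\pi\,u^{3/2}.
\end{equation}
Then
\[
 \min(u_N,\beta_1)\,\bigl(2\sqrt N(M_N-1)-u_N\bigr)\Conv G.
\]
If in addition $r=1$, $P=\sigma$ and $\limsup\alpha_N<1$, then, with
$\Gamma_N=\frac12N(1-\sigma)^4+\ln\bigl(N(1-\sigma)^3\bigr)$,
\begin{equation}\label{eq:explicit}
 2N(1-\sigma)^2(M_N-1)-\Gamma_N+\tfrac32\ln\Gamma_N+\ln(2\sqrt\pi)\Conv G.
\end{equation}
\end{theorem}

Both theorems come from one formula for the intensity of the extreme
eigenvalues. Let $g$ be a standard complex Gaussian vector in $\C^r$.
For $|z|>1$ with $s(z)>0$, define
\begin{equation}\label{eq:mu}
\begin{gathered}
 \delta(z)=|z|^2-1,\qquad \xi_z=\frac{\|R(z)g\|^2}{\sqrt N},\qquad
 f_z(u)=\E\,\varphi(u-\xi_z),\\
 \mu_N(z)=\frac{\sqrt N}{\pi\delta(z)}\,f_z\bigl(\sqrt N\delta(z)\bigr),
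 \qquad
 \Lam(x)=\int_{\Real z>1+x}\mu_N(z)\,\dd A(z).
\end{gathered}
\end{equation}
Setting $\xi_z=0$ gives the usual tail of the Ginibre density. The spike thus
acts as a random outward displacement.

\begin{theorem}[Non-normal spikes]\label{thm:general}
Let $P$ be arbitrary, and assume $N^{1/3}d_N/\ln N\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item $\sup_{x>0}\bigl|\Prob(M_N\le1+x)-e^{-\Lam(x)}\bigr|\to0$.
\item If $\liminf\alpha_N>1$, then $S_N+\ln D_N\Conv G$, where
\[
 D_N=\det\Bigl(I-\sqrt{\frac{\ln N}{2N}}\,R(1)^*R(1)\Bigr).
\]
\item If $\limsup s(1)^2\sqrt{2N/\ln N}\le1$, then $S_N\to+\infty$ in
probability.
\end{enumerate}
In particular, if also $s(1)=d_N$, then $S_N\Conv G$ if and only if
$\alpha_N\to\infty$.
\end{theorem}

By the Neumann series, $s(1)=d_N$ whenever $P$ has nonnegative entries and
spectral radius less than $1$. For example, a Jordan block of size $r$ with
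eigenvalue $\sigma\uparrow1$ has $d_N\sim(1-\sigma)^r$. Its transition
therefore occurs at $1-\sigma\asymp(\ln N/N)^{1/(4r)}$.

\begin{theorem}[General entries]\label{thm:iid}
Let the entries of $\sqrt N X_N$ be i.i.d.\ copies of a fixed complex random
variable $\chi$ with a bounded density, all moments finite,
$\E\chi=\E\chi^2=0$ and $\E|\chi|^2=1$. Let $P$ be arbitrary, with
$d_N\ge N^{-1/4+\epsilon}$ for some fixed $\epsilon>0$. Then for some $c>0$,
\[
 \Prob\bigl(|M_N-M_N^{(0)}|\le N^{-1/2-c}\bigr)\to1,
\]
where $M_N^{(0)}$ refers to the same matrix $X_N$. Consequently $S_N\Conv G$.
\end{theorem}

Constants $c,C>0$ may change from line to line and may depend on fixed
parameters such as $r$ and $K$. We always take $N$ large. All statements also
hold along subsequences, with the same proofs.

\section{The Spiked Ensemble: Correlations and Edge Density}

\subsection{Exact Formulas}

By unitary invariance we may take $A_N=X_N+(P\oplus0)$. Let $\rho_k$ be the
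$k$-point correlation function of its eigenvalues. Fix $k$ and put $m=N-k-r$.
For $Q=(q_1,\dots,q_k)\in\C^{r\times k}$ with $\|Q\|\le1$, write
\[
 p_i=\|q_i\|^2,\qquad p=\sum_ip_i,\qquad
 P_Q=(I-QQ^*)^{1/2}P(I-QQ^*)^{1/2}.
\]
We use two known identities. The first is \citet[Proposition~1.3]{lz}, in our
notation:
\begin{equation}\label{eq:exact}
 \rho_k(z_1,\dots,z_k)=c_{N,k}\prod_{i<j}|z_i-z_j|^2
 \int_{\|Q\|\le1}\det(I-Q^*Q)^m\,e^{-N\mathcal H(Q)}\,\Pi(Q)\,\dd Q,
\end{equation}
where
\begin{align*}
 c_{N,k}&=\prod_{j=1}^k\frac{N^{N-j+1}}{\pi^{r+1}(N-r-j)!},\qquad
 \Pi(Q)=\E\prod_{i=1}^k\bigl|\det\bigl(z_i-X'-(P_Q\oplus0)\bigr)\bigr|^2,\\
 \mathcal H(Q)&=\sum_i\bigl(|z_i|^2(1-p_i)+\|(z_i-P)q_i\|^2\bigr)
 -\sum_{i<j}|q_i^*Pq_j|^2.
\end{align*}
Here $X'$ has size $N-k$ and i.i.d.\ $\mathcal{CN}(0,1/N)$ entries.

The second is the duality formula of \citet{grela}; see
\citet[Corollary~2.5]{lz}. Let $Z=\operatorname{diag}(z_1,\dots,z_k)$ and
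let $Y$ be a $k\times k$ matrix with i.i.d.\ $\mathcal{CN}(0,1/N)$ entries. Then
\begin{equation}\label{eq:dual}
 \Pi(Q)=\E\left[\det\begin{pmatrix}Z&-Y^*\\Y&\bar Z\end{pmatrix}^{m}
 \det\begin{pmatrix}Z\otimes I_r-I_k\otimes P_Q&-Y^*\otimes I_r\\
 Y\otimes I_r&\bar Z\otimes I_r-I_k\otimes P_Q^*\end{pmatrix}\right].
\end{equation}

Our estimates are expressed through
\[
 J(z)=N\delta(z)\min\bigl(\delta(z),s(z)^2\bigr).
\]
Up to constants, this will be the exponential cost of an eigenvalue at $z$.
We abbreviate $\delta_i=\delta(z_i)$ and $s_i=s(z_i)$.

\subsection{Characteristic Polynomials}

\begin{lemma}[Products of determinants]\label{lem:det}
There is $\theta=\theta(k)>0$ with the following property. Suppose that
$1<|z_i|\le K+3$, $s_i\ge s_0>0$ and $J(z_i)\ge\ell\ge1$ for all $i$.
If $k\ge2$, suppose also that $|z_i-1|\le\theta$. Put
$\kappa_{ij}=1-m/(N\bar z_iz_j)$. Then
\[
 \Pi(Q)=(1+\mathcal E)\prod_i|z_i|^{2m}|\det(z_i-P)|^2\prod_{i,j}\kappa_{ij}^{-1},
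 \qquad
 |\mathcal E|\le C\Bigl(\frac1{\sqrt\ell}+\frac p{s_0}\Bigr)
 \Bigl(1+\frac p{s_0}\Bigr)^{2kr}.
\]
\end{lemma}

\begin{proof}
The integral \eqref{eq:dual} oscillates when the $z_i$ are far apart, so we
first rotate it.

\step{Step 1: Rotation.}
We have $\Real\kappa_{ij}>0$ and
$|\kappa_{ij}|\ge1-|z_iz_j|^{-1}\ge c\sqrt{\delta_i\delta_j}$.
For $0<\theta\le\pi/4$ put
$\omega_{ij}=\exp(-\mathrm i\theta\operatorname{sgn}\Imag\kappa_{ij})$.
Then $\omega_{ii}=1$ and
$\Real(\omega_{ij}\kappa_{ij})\ge|\kappa_{ij}|\sin\theta$.
For a polynomial $F$ and $\Real\omega>0$, a check on monomials gives
\[
 \int_\C F(w,\bar w)e^{-N|w|^2}\dd A(w)
 =\omega\int_\C F(\omega w,\bar w)e^{-N\omega|w|^2}\dd A(w).
\]
Apply this to each $Y_{ij}$. It replaces $Y_{ij}$ by $\omega_{ij}Y_{ij}$ and
leaves $Y^*$ unchanged. The first determinant in \eqref{eq:dual} becomes
$|\det Z|^2\det(I+W)$, where
\[
 W=\widetilde YY^*,\qquad \widetilde Y_{ij}=\frac{\omega_{ij}Y_{ij}}{\bar z_iz_j}.
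\]
From the second matrix, factor out the block diagonal matrix with blocks
$z_i-P$ and $\bar z_i-P^*$, and call the remaining factor $I+E$.
With $\Xi=\det(I+W)e^{-\Tr W}$ we obtain
\[
 1+\mathcal E=\int\Xi^m\det(I+E)\,\dd\nu,\qquad
 \dd\nu=\prod_{i,j}\frac{N\omega_{ij}\kappa_{ij}}\pi
 e^{-N\omega_{ij}\kappa_{ij}|Y_{ij}|^2}\dd A(Y_{ij}).
\]
The complex measure $\nu$ has total mass one. In the variables
$\zeta_{ij}=\sqrt{N|\kappa_{ij}|}\,Y_{ij}$, its total variation is bounded by
$e^{-\|\zeta\|_F^2\sin\theta}\dd\zeta$, where $\|\cdot\|_F$ is the Frobenius
norm.

\step{Step 2: $|\Xi|\le1$ for small $\theta$.}
For $k=1$ this holds because $W\ge0$. Let $k\ge2$ and $y=\|Y\|_F^2$.
The constants in this step do not depend on $\theta$.
Since $\|W-YY^*\|\le C\theta y$ and $YY^*$ is Hermitian, all eigenvalues of $W$
lie within $C\theta y$ of $[0,y]$. Those outside the sector
$|\arg\lambda|\le\pi/8$ therefore have modulus at most $C\theta y$.
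Since $\Real\Tr W\ge y/2$, some eigenvalue in the sector has modulus at least
$y/(2k)$.

The function $\psi(\lambda)=\ln|1+\lambda|-\Real\lambda$ is at most
$2\min(|\lambda|,|\lambda|^2)$ everywhere. In the sector,
\[
 \psi(\lambda)=-\int_0^1\Real\frac{t\lambda^2}{1+t\lambda}\,\dd t
 \le-c\min(|\lambda|,|\lambda|^2).
\]
Summing over the eigenvalues gives $\ln|\Xi|\le(-c+C\theta)\min(y,y^2)$.
Fix $\theta$ so that this is nonpositive.

\step{Step 3: Error bounds.}
We have $|\Xi-1|\le Cy^2$, by Taylor expansion if $y\le1$ and by Step~2
otherwise. Using Step~2 again, together with $N\delta_i^2\ge\ell$,
\[
 |\Xi^m-1|\le CNy^2\le C\|\zeta\|_F^4/\ell.
\]
Next, $\|P_Q-P\|\le2Kp$. Conjugate $E$ by the block diagonal matrix whose two
blocks with index $i$ equal $\sqrt{s_i}\,I_r$. The result has norm at most
\[
 C\Bigl(\frac p{s_0}+\max_{i,j}\frac{|Y_{ij}|}{\sqrt{s_is_j}}\Bigr)
 \le C\Bigl(\frac p{s_0}+\frac{\|\zeta\|_F}{\sqrt\ell}\Bigr)=:b,
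\]
because $N\delta_is_i^2\ge\ell$. Hence $|\det(I+E)-1|\le(1+b)^{2kr}-1$.
Integrating the two bounds against $|\nu|$ proves the lemma.
\end{proof}

Now substitute $q_i=N^{-1/2}R(z_i)g_i$ in \eqref{eq:exact}. The Jacobian cancels
the factors $|\det(z_i-P)|^2$, and the $g_i$ become independent standard
complex Gaussian vectors. By Stirling's formula, under the assumptions of
Lemma~\ref{lem:det},
\begin{equation}\label{eq:gauss}
 \rho_k=\bigl(1+O(N^{-1})\bigr)\Bigl(\frac{\sqrt N}{\pi\sqrt{2\pi}}\Bigr)^k
 \frac{\prod_{i<j}|z_i-z_j|^2}{\prod_{i,j}\kappa_{ij}}\;
 \E\bigl[\mathbf 1_{\|Q\|\le1}\,e^H(1+\mathcal E)\bigr],
\end{equation}
where
\[
 H=m\ln\det(I-Q^*Q)+\sum_i\bigl(m\ln|z_i|^2+N-N|z_i|^2(1-p_i)\bigr)
 +N\sum_{i<j}|q_i^*Pq_j|^2.
\]

\subsection{Edge 1-Point Function}

\begin{lemma}[Gaussian integrals]\label{lem:gauss}
Let $|z|>1$, $s=s(z)>0$, $\delta=\delta(z)$, $J=J(z)$ and
$p=\|R(z)g\|^2/N$. For $b,t>0$,
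\begin{equation}\label{eq:up}
 \E\,e^{\|g\|^2/4-bN(t-p)^2}\le\frac{C_b}{\sqrt N\,t}\,e^{-c_bNt\min(t,s^2)}.
\end{equation}
If $J\ge1$, then
\begin{equation}\label{eq:low}
 \E\,e^{-N(\delta-p)^2/2}\ge\frac c{\sqrt N\,\delta}\,e^{-4J}.
\end{equation}
In particular $\mu_N\le C\delta^{-2}e^{-cJ}$, and
$\mu_N\ge c\,\delta^{-2}e^{-4J}$ if $J\ge1$.
\end{lemma}

\begin{proof}
Given the direction $\hat g=g/\|g\|$, the variable $p$ is proportional to
$\gamma=\|g\|^2$. Its conditional law is
$\gamma^re^{-\gamma}\,\dd p/((r-1)!\,p)$. Also $\gamma\ge Ns^2p$.

In \eqref{eq:up}, the event $p\le t/2$ contributes at most $Ce^{-bNt^2/4}$.
For $p>t/2$ we have $\gamma^re^{-3\gamma/4}/p\le Ct^{-1}e^{-Nts^2/4}$, and the
remaining integral in $p$ is at most $C_bN^{-1/2}$. This proves \eqref{eq:up}.

For \eqref{eq:low}, note that $J\ge1$ gives $\sqrt N\delta\ge1$ and
$N\delta s^2\ge1$. If $\delta\le s^2$, restrict to $\gamma\le1$. Then
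$p\le\delta$, which gives the lower bound $ce^{-J/2}$.
If $\delta>s^2$, restrict to the event $\|R(z)\hat g\|^2\ge1/(2s^2)$, which has
probability at least $c$, and to $\delta\le p\le\delta+N^{-1/2}$.
There $p\le2\delta$ and $J\le\gamma\le4J$, and \eqref{eq:low} follows.
\end{proof}

\begin{lemma}[Density bound]\label{lem:density}
If $1<|z|\le K+3$, $s(z)\ge N^{-1/3}$ and $J(z)\ge1$, then
$\rho_1(z)\le C\delta(z)^{-2}e^{-cJ(z)}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:gauss} with $k=1$ and $s_0=s=s(z)$. Put $w=|z|^2(1-p)$ and
$t=\delta/|z|^2$. Since $w$ is bounded and $w-1=|z|^2(t-p)$,
\[
 e^H=w^me^{N(1-w)}\le C(we^{1-w})^m\le Ce^{-cN(t-p)^2}.
\]
The inequalities $Ns^3\ge1$ and $N\delta\ge\sqrt N\ge1/s$ give $\delta/s\le J$.
Hence $p/s\le J+\sqrt N|t-p|$, and after decreasing $c$,
\[
 e^H|1+\mathcal E|\le C(1+J)^{2r+1}e^{-cN(t-p)^2}.
\]
Now apply \eqref{eq:up} and $\kappa_{11}\ge c\delta$.
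\end{proof}

\subsection{Higher Correlations}

Given sequences $\ell=\ell_N\to\infty$ and $L=L_N\to\infty$ with
$L\le(\ln N)^2$, set
\[
 \mathcal U_N=\bigl\{z:\ \Real z>1,\ \ s(z)\ge LN^{-1/3},\ \
 \ell\le J(z)\le L\bigr\}.
\]

\begin{proposition}[Factorization]\label{prop:factor}
For each fixed $k$, uniformly in $z_1,\dots,z_k\in\mathcal U_N$,
\[
 \rho_k(z_1,\dots,z_k)=(1+o(1))\prod_i\mu_N(z_i)
 \prod_{i<j}\Bigl|\frac{z_i-z_j}{1-\bar z_iz_j}\Bigr|^2.
\]
\end{proposition}

\begin{proof}
Put $\delta_+=N^{-1/3}/L$ and $s_0=LN^{-1/3}$, and note that
$\sqrt{L/N}\le\delta_+$. On $\mathcal U_N$ we have
$N^{-1/2}\le\delta(z)\le\delta_+$ and $|z-1|^2\le\delta(z)$.
So \eqref{eq:gauss} applies, and $\kappa_{ij}=(1+o(1))(\bar z_iz_j-1)$.

\step{Step 1: Change of measure.}
Let $H_0=-\frac N2\sum_i(\delta_i-p_i)^2$, and let $\widetilde\E$ be the
expectation under the density $e^{H_0}/\E e^{H_0}$. By \eqref{eq:mu} and
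\eqref{eq:gauss}, it suffices to prove
\begin{equation}\label{eq:goal}
 \widetilde\E\bigl[\mathbf 1_{\|Q\|\le1}\,e^{H-H_0}(1+\mathcal E)\bigr]\to1.
\end{equation}
Put $V=\sum_i\bigl(\|g_i\|^2+N(\delta_i-p_i)^2\bigr)$ and
$\bar p=\max(p,\delta_+)$. Lemma~\ref{lem:gauss} and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:V}
 \widetilde\E\,e^{V/4}\le Ce^{4kL},\qquad
 \bar p\le k\delta_++\sqrt{kV/N}.
\end{equation}

\step{Step 2: Cancellation of the cross terms.}
For $p\le1/2$,
\begin{align*}
 m\ln\det(I-Q^*Q)&=-Np-\frac N2\sum_ip_i^2-N\sum_{i<j}|q_i^*q_j|^2+O(p+Np^3),\\
 m\ln|z_i|^2+N-N|z_i|^2(1-p_i)&=Np_i+N\delta_ip_i-\frac N2\delta_i^2
 +O(\delta_++N\delta_+^3).
\end{align*}
Up to these errors, $H-H_0$ equals
$N\sum_{i<j}\bigl(|q_i^*Pq_j|^2-|q_i^*q_j|^2\bigr)$.
Since $q_i^*Pq_j=z_jq_i^*q_j-N^{-1/2}q_i^*g_j$, we get
\begin{equation}\label{eq:HH}
 |H-H_0|\le C\bigl(\bar p+N\bar p^3+\sqrt{N\bar p^3V}+\bar pV\bigr).
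\end{equation}

\step{Step 3: The main region.}
If $V\le40kL$, then $\bar p\le C\delta_+$. Hence $|H-H_0|\le C/L$ and
$|\mathcal E|\le C(\ell^{-1/2}+L^{-2})$. By \eqref{eq:V}, this region has
tilted probability $1-o(1)$. It contributes $1+o(1)$ to \eqref{eq:goal}.

\step{Step 4: The intermediate region.}
Let $V>40kL$ and $p\le p_0$, where $p_0$ is a small constant.
By \eqref{eq:V}, either $\bar p\le2k\delta_+$ or $\bar p=p\le2\sqrt{kV/N}$.
Thus $N\bar p^3\le C(L^{-3}+p_0V)$. For $p_0$ small enough, \eqref{eq:HH} gives
$|H-H_0|\le C+V/16$. Also $|1+\mathcal E|\le C(1+V)^{kr+1}$.
The contribution is therefore at most
\[
 C\,\widetilde\E\bigl[e^{V/8}\mathbf 1_{V>40kL}\bigr]\le Ce^{-kL}.
\]

\step{Step 5: The region $p>p_0$.}
Let $B$ be upper triangular, with $B_{ii}=z_i$ and $B_{ij}=q_i^*Pq_j$ for
$i<j$. Expanding the squares shows that
\[
 \mathcal H(Q)=\Tr B^*(I-Q^*Q)B+\|QB-PQ\|_F^2.
\]
Put $\gamma=\det(I-Q^*Q)^{1/k}$. Since $|\det B|\ge1$, the
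arithmetic--geometric mean inequality gives $\mathcal H\ge k\gamma$. It also
gives $\gamma\le1-p_0/k$. Therefore
\[
 e^{H-\sum_i\|g_i\|^2}\le e^{kN\delta_+}\bigl(\gamma^me^{N(1-\gamma)}\bigr)^k
 \le e^{-cN}.
\]
The set $\|Q\|\le1$ has volume $O(N^{kr})$ in the variables $g_i$, and
$|\mathcal E|\le N^C$ on it. By \eqref{eq:low},
$\E e^{H_0}\ge N^{-k}e^{-4kL}$. This region therefore contributes $o(1)$.
\end{proof}

\section{Void Probability and Poisson Approximation}

\begin{lemma}[Poisson counts]\label{lem:poisson}
Let $\Omega_N\subset\mathcal U_N$ be Borel sets with
$\int_{\Omega_N}\mu_N\,\dd A\to\lambda<\infty$. Then the number of eigenvalues
of $A_N$ in $\Omega_N$ converges in law to a Poisson variable of mean $\lambda$.
\end{lemma}

\begin{proof}
For $|z|,|w|>1$ we have $|z-w|<|1-\bar zw|$. Fix $t<1$ and $|z|>1$.
Inversion and a M\"obius automorphism of the unit disk show that
\[
 \int_{|w|>1,\ |z-w|\le t|1-\bar zw|}\frac{\dd A(w)}{\delta(w)^2}
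 =\frac{\pi t^2}{1-t^2}.
\]
On $\mathcal U_N$ we have $\mu_N\le Ce^{-c\ell}\delta^{-2}$. Hence the set of
$k$-tuples in $\Omega_N^k$ with $|z_i-z_j|\le t|1-\bar z_iz_j|$ for some $i<j$
has $\mu_N^{\otimes k}$-mass $o(1)$. Since $t<1$ is arbitrary,
Proposition~\ref{prop:factor} gives $\int_{\Omega_N^k}\rho_k\to\lambda^k$ for
every $k$. These integrals are the factorial moments of the count.
\end{proof}

Write $d=d_N$ and $\tau=N^{1/3}d$.

\begin{lemma}[The cost diverges]\label{lem:cost}
Suppose that $\tau\to\infty$, that $x_N>0$, and that $\Lam(x_N)$ is bounded.
Then $\inf_{\Real z\ge1+x_N}J(z)\to\infty$.
\end{lemma}

\begin{proof}
Suppose not. The function $J$ is continuous and tends to infinity with $|z|$.
So along a subsequence there are points $z_0=|z_0|e^{\mathrm i\phi_0}$ with
$\Real z_0\ge1+x_N$ and $J(z_0)=C_0$, for a constant $C_0\ge4$.
We treat $\phi_0\in[0,\pi/2)$; the other sign is handled in the same way.
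We have
\[
 \delta_0:=\delta(z_0)\le\max\bigl(\sqrt{C_0/N},\,C_0/(Nd^2)\bigr)=o(N^{-1/3}).
\]
Put $b=\frac1{10}\min(d,\sqrt{\delta_0})$, so that $b/\delta_0\to\infty$.
Consider the points $z$ with $2\delta_0\le\delta(z)\le3\delta_0$ and
$\phi_0-b\le\arg z\le\phi_0$. They fill a set of area $b\delta_0/2$ and satisfy
\[
 \Real z\ge|z|\cos b\,\cos\phi_0>\Real z_0,\qquad |z-z_0|\le d/2.
\]
Since $s$ is $1$-Lipschitz, $\frac12\le s(z)/s(z_0)\le\frac32$, and so
$1\le J(z)\le9C_0$. Lemma~\ref{lem:gauss} now gives
$\Lam(x_N)\ge cb/\delta_0\to\infty$, a contradiction.
\end{proof}

\begin{proposition}[Void probability]\label{prop:void}
Assume either that $\tau/\ln N\to\infty$, or that $P$ is Hermitian and
$\tau\to\infty$. Then
\[
 \sup_{x>0}\bigl|\Prob(M_N\le1+x)-e^{-\Lam(x)}\bigr|\to0.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gauss}, $\Lam$ is finite and continuous on $(0,\infty)$, and it
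decreases to zero. Since $J(1+1/N)\to0$, Lemma~\ref{lem:cost} gives
$\Lam(1/N)\to\infty$. For fixed $\lambda>0$ we can thus choose $x_N$ with
$\Lam(x_N)=\lambda$. By monotonicity it suffices to show
$\Prob(M_N\le1+x_N)\to e^{-\lambda}$.

\step{Step 1: Truncation.}
Take $\ell=\inf_{\Real z\ge1+x_N}J(z)$, which tends to infinity, and
$L=\min(\tau,(\ln N)^2)$. We claim that for every fixed $c>0$,
\[
 \mathcal T:=\int_{\Real z>1+x_N,\ J>L}\delta^{-2}e^{-cJ}\,\dd A\to0.
\]
On the half-plane $\delta\ge N^{-1/2}$, so
$\int\delta^{-2}\dd A\le\pi\sqrt N$. This proves the claim when
$L/\ln N\to\infty$.

Passing to subsequences, it remains to treat Hermitian $P$ with
$L=\tau\le(\ln N)^2$. From $J(1+x_N)\ge1$ and $s(1+x_N)=d+x_N$ we get
$x_N\ge1/(12Nd^2)$. In particular $N\delta^2\ge N^{1/4}$ on the half-plane, so
the part of $\mathcal T$ where $J=N\delta^2$ is $o(1)$. On the rest, write
$z=1+x+\mathrm iy$. Then $\delta\ge2x$ and $s\ge|y|$, so
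$J\ge\tau/2+Nxy^2$. Hence
\[
 \mathcal T\le o(1)+Ce^{-c\tau/2}\int_{x_N}^\infty\frac{\dd x}{x^2\sqrt{Nx}}
 \le o(1)+C\tau^3e^{-c\tau/2}\to0.
\]

\step{Step 2: Conclusion.}
The set $\Omega_N=\{\Real z>1+x_N,\ J\le L\}$ lies in $\mathcal U_N$.
By Step~1 and Lemma~\ref{lem:gauss}, its $\mu_N$-mass tends to $\lambda$.
With probability tending to one $\|X_N\|\le3$, so $A_N$ has no eigenvalue of
modulus greater than $K+3$. By Step~1 and Lemma~\ref{lem:density}, the rest of
the half-plane then contains no eigenvalue with probability tending to one.
Lemma~\ref{lem:poisson} completes the proof.
\end{proof}

\section{Centering and the Gumbel Limit}

\subsection{Tail of the Displaced Gaussian}

\begin{lemma}[Tail and hazard rate]\label{lem:tail}
Let $0<\beta=\beta_1\le\dots\le\beta_r$ and $\xi=\sum_j\mathsf e_j/\beta_j$.
Let $f$ be the density of $\mathcal N+\xi$ and $T(u)=\Prob(\mathcal N+\xi>u)$.
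For $u>0$ put
\[
 h=h(u)=\min(u,\beta),\qquad \Psi(u)=\int_0^uh(t)\,\dd t=uh-\tfrac12h^2.
\]
Then $T(u)\ge c(1+h)^{-1}e^{-\Psi(u)}$. As $uh\to\infty$, uniformly in the
$\beta_j$,
\[
 -\ln T(u)\sim\Psi(u),\qquad f(u)\sim h\,T(u).
\]
Consequently $T(u+t/h)/T(u)\to e^{-t}$ locally uniformly in $t$. Once $uh$ is
large, this ratio is at most $e^{-t/2}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The lower bound follows from $T(u)\ge\Phi(-h)e^{-\beta(u-h)}$.
For $\eta\in(0,1)$, Chernoff's bound with parameter $(1-\eta)h$ gives
$T(u)\le\eta^{-r}e^{-(1-\eta)\Psi(u)}$. Since $h^2\le uh\le2\Psi(u)$, we obtain
$-\ln T\sim\Psi$.

The density $f$ is a convolution of log-concave densities, so $-\ln T$ is
convex. Its derivative $f/T$ at $u$ lies between its difference quotients on
$[(1-\eta)u,u]$ and $[u,(1+\eta)u]$. By the first part, these lie between
$(1-\eta-o(1))h$ and $(1+\eta+o(1))h$. Hence $f/T\sim h$. The last two claims
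follow by integrating $f/T$, which is increasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gumbel}}

\begin{proof}
We use the notation of Lemma~\ref{lem:tail}, with $\beta=\sqrt Nd^2$ and
$h_N=h(u_N)$. Fix $a\in\R$ and put $x_N=(u_N+a/h_N)/(2\sqrt N)$.
By Proposition~\ref{prop:void}, it suffices to prove $\Lam(x_N)\to e^{-a}$.

\step{Step 1: Size of the centering.}
Put $j_N=u_Nh_N$ and $\epsilon_N=u_N/(\sqrt Nd)$. We claim that
\begin{equation}\label{eq:size}
 j_N\to\infty,\qquad j_N=O(\ln\tau),\qquad \epsilon_Nj_N\to0.
\end{equation}
If $j_N$ were bounded along a subsequence, then $T(u_N)\ge c$, and
\eqref{eq:uN} would give $u_N\ge cN^{1/6}$. Both $u_N^2$ and
$u_N\beta\ge c\tau^2$ would then diverge, which is a contradiction.
So $j_N\to\infty$, and in particular $u_N\ge1/\beta$.
Now \eqref{eq:uN} gives $T(u_N)\ge N^{-1/4}\beta^{-3/2}=\tau^{-3}$, and
Lemma~\ref{lem:tail} gives $j_N=O(\ln\tau)$.
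Finally $u_N=\max(\sqrt{j_N},j_N/\beta)$, so $\epsilon_N\le j_N/\tau$.

\step{Step 2: The tangential integral.}
Since $P$ is Hermitian, $\xi_z=\sum_j\mathsf e_j/\beta_j(z)$ with
$\beta_j(z)=\sqrt N|z-\sigma_j|^2$. Thus
\[
 f_z(u)=\varphi(u)\prod_j\beta_j(z)\int_{\R_+^r}
 \exp\Bigl(\sum_j(u-\beta_j(z))t_j-\tfrac12\Bigl(\sum_jt_j\Bigr)^2\Bigr)\dd t.
\]
Moving from $1+x$ to $1+x+\mathrm iy$ increases $\sqrt N\delta(z)$ and every
$\beta_j(z)$ by the same amount $b=\sqrt Ny^2$. The last integral, evaluated at
$u=\sqrt N\delta(z)$, is therefore unchanged. From now on let
$u=\sqrt N(2x+x^2)$. Then
\[
 \mu_N(1+x+\mathrm iy)=\frac{Nf_{1+x}(u)}{\pi(u+b)}
 \prod_j\Bigl(1+\frac b{\beta_j(1+x)}\Bigr)e^{-ub-b^2/2}.
\]
For $x\ge x_N$ we have $uh(u)\to\infty$ uniformly, and
$\beta_j(1+x)\ge\beta$. Substituting $y=(u\sqrt N)^{-1/2}w$ gives, uniformly,
\[
 \int_\R\mu_N(1+x+\mathrm iy)\,\dd y
 =(1+o(1))\frac{N^{3/4}}{\sqrt\pi\,u^{3/2}}f_{1+x}(u).
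\]
Now use $\dd u=2\sqrt N(1+x)\dd x$ and write $u=u_N+t/h_N$.
By \eqref{eq:size}, $h_N\sqrt Nx_N^2=O(\epsilon_Nj_N)\to0$, so $x=x_N$
corresponds to $t=a+o(1)$. With \eqref{eq:uN} we find
\begin{equation}\label{eq:radial}
 \Lam(x_N)=(1+o(1))\int_{a+o(1)}^\infty\Bigl(\frac{u_N}u\Bigr)^{3/2}
 \frac{f_{1+x}(u)}{(1+x)\,h_NT(u_N)}\,\dd t.
\end{equation}

\step{Step 3: The radial integral.}
In \eqref{eq:radial} we have $\frac12\le u/u_N\le1+|t|$ and
$\eta:=2x/d\le(1+|t|)\epsilon_N$. Moreover $(1-\eta)\xi\le\xi_{1+x}\le\xi$.
Let $T_x$ be the tail function of $\mathcal N+\xi_{1+x}$, so that $T_x\le T$.
Lemma~\ref{lem:tail} gives, uniformly,
\[
 f_{1+x}(u)\sim\min\bigl(u,\beta(1+\eta/2)^2\bigr)\,T_x(u).
\]
The integrand is therefore at most $C(1+|t|)^2e^{-t/2}$.

For fixed $t$, the minimum is $(1+o(1))h_N$, and
\[
 T_x(u)\ge T\bigl((1+4\eta)u\bigr)-\Prob(\xi>4u).
\]
Here $\eta uh_N\to0$ by \eqref{eq:size}, and
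$\Prob(\xi>4u)\le2^re^{-2\beta u}\le2^re^{-2\Psi(u)}=o(T(u))$.
Hence $T_x(u)\sim T(u)\sim e^{-t}T(u_N)$. Dominated convergence gives
$\Lam(x_N)\to e^{-a}$.

\step{Step 4: Rank one.}
Since $T(u)\ge\Phi(-u)$, we always have $u_N\ge(1-o(1))u_*$. Also
$\beta=(1+o(1))\alpha_Nu_*$. If $\limsup\alpha_N<1$, it follows that
$u_N-\beta\to\infty$ and $h_N=\beta$. For $r=1$,
\[
 T(u_N)=\Phi(-u_N)+e^{\beta^2/2-\beta u_N}\Phi(u_N-\beta)
 \sim e^{\beta^2/2-j_N}.
\]
Equation \eqref{eq:uN} becomes
$j_N+\frac32\ln j_N=\Gamma_N-\ln(2\sqrt\pi)+o(1)$.
Hence $j_N=\Gamma_N-\frac32\ln\Gamma_N-\ln(2\sqrt\pi)+o(1)$, which gives
\eqref{eq:explicit}.
\end{proof}

\section{The Threshold for Spike Irrelevance}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Part (a) is contained in Proposition~\ref{prop:void}. Fix $a\in\R$ and put
$x_N=(u_*+a/u_*)/(2\sqrt N)$, so that
$\Prob(S_N\le a)=e^{-\Lam(x_N)}+o(1)$. Parametrize $z=1+x+\mathrm iy$ by
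\[
 2\sqrt Nx=u_*+\frac t{u_*},\qquad y=\frac w{(u_*\sqrt N)^{1/2}}.
\]
Then $u:=\sqrt N\delta(z)=u_*+(t+w^2)/u_*+\sqrt Nx^2$.
By \eqref{eq:ustar} and \eqref{eq:mu},
\begin{align}
 \Lam(x_N)&=\frac1{\sqrt\pi}\int_a^\infty\!\!\int_\R
 \frac{u_*}u\,\frac{f_z(u)}{\varphi(u_*)}\,\dd w\,\dd t,\label{eq:window}\\
 \frac{f_z(u)}{\varphi(u_*)}&=e^{-u_*(u-u_*)}\,
 \E\exp\bigl(u_*\xi_z-\tfrac12(u-u_*-\xi_z)^2\bigr).\label{eq:ratio}
\end{align}
For fixed $(t,w)$ we have $u_*(u-u_*)\to t+w^2$ and $|z-1|=o(N^{-1/4})$.

\step{Part (b).}
The assumption gives $u_*\xi_z\le(1-c)\|g\|^2$ on the whole half-plane.
The integrand in \eqref{eq:window} is thus at most $Ce^{-t-w^2}$.
For fixed $(t,w)$, the resolvent identity gives
$\|R(z)-R(1)\|\le|z-1|/d^2=o(1/d)$. Hence
\[
 u_*\xi_z=\sqrt{\frac{\ln N}{2N}}\,\|R(1)g\|^2+o(1)\|g\|^2,
 \qquad \xi_z\le\|g\|^2/u_*.
\]
By dominated convergence, the expectation in \eqref{eq:ratio} is
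$D_N^{-1}+o(1)$. A second application gives $\Lam(x_N)=e^{-a}/D_N+o(1)$.
Since $c\le D_N\le1$, part (b) follows by passing to subsequences along which
$D_N$ converges.

\step{Part (c).}
Suppose that $\Lam(x_N)$ is bounded along a subsequence. Fix $t>a$ and $w$, and
put $b=\sqrt Ns(z)^2$. Since $s(z)\le s(1)+|z-1|$, we have $b\le(1+o(1))u_*$.
We show that $f_z(u)/\varphi(u_*)\to\infty$. By Fatou's lemma in
\eqref{eq:window}, this is a contradiction.

Suppose first that $b\ge1$. By the singular value decomposition, $\xi_z$ has the
law of $\mathsf e_1/b+\xi'$, where $\xi'\ge0$ is independent of $\mathsf e_1$ and
$\E\xi'\le r-1$. Restrict to $\xi'\le r$ and $\mathsf e_1/b\le1$.
The expectation in \eqref{eq:ratio} is then at least
\[
 c\int_0^1b\,e^{(u_*-b)q}\,\dd q.
\]
This tends to infinity. Indeed, for $b\le u_*/2$ the integrand is at least
$e^{u_*q/2}$, and otherwise it is at least $\frac12u_*e^{-o(u_*)q}$.

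If $b<1$, then $1\le J(z)\le u$, the lower bound coming from
Lemma~\ref{lem:cost}. So \eqref{eq:low} gives
$f_z(u)\ge cu^{-1}e^{-4u}\gg\varphi(u_*)$. This proves (c).

\step{The equivalence.}
If $\alpha_N\to\infty$, then $D_N\to1$ and $S_N\Conv G$.
Conversely, let $s(1)=d$ and let $\alpha_N\to\alpha<\infty$ along a subsequence.
If $\alpha\le1$, part (c) applies. If $\alpha>1$, part (b) applies with
$D_N\le1-1/\alpha_N$. In neither case does $S_N$ converge to $G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Part (b) is a special case of Theorem~\ref{thm:general}(b).

\step{Step 1: Divergence in part (c).}
Along subsequences with $d\ge N^{-3/10}$, use Theorem~\ref{thm:general}(c).
Suppose instead that $0\le d<N^{-3/10}$. Take $\ell=\sqrt{\ln N}$ and
$L=(\ln N)^2$, and consider the rectangle of points $1+x+\mathrm iy$ with
\[
 \ell N^{-2/5}\le x\le2\ell N^{-2/5},\qquad N^{-3/10}\le y\le2N^{-3/10}.
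\]
On it $2\ell\le N^{2/5}\delta\le5\ell$ and $1\le N^{3/10}s\le4$, so
$2\ell\le J\le80\ell$. The rectangle thus lies in $\mathcal U_N$.
By Lemma~\ref{lem:gauss}, its $\mu_N$-mass is at least
$c\ell^{-1}N^{1/10}e^{-320\ell}$, which tends to infinity.
Apply Lemma~\ref{lem:poisson} to subsets of arbitrarily large fixed mass.
This gives $\Prob(M_N\ge1+N^{-2/5})\to1$, and hence $S_N\to\infty$ in
probability.

\step{Step 2: The leading order in part (c).}
Let $\alpha_N\to\alpha\in(0,1]$. Theorem~\ref{thm:gumbel} and \eqref{eq:size}
give $2\sqrt N(M_N-1)/u_N\to1$ in probability. We know that
$u_N\ge(1-o(1))u_*$, and \eqref{eq:size} gives $u_N=O(u_*)$.
By \eqref{eq:uN} and Lemma~\ref{lem:tail},
\[
 \Psi(u_N)\sim\tfrac14\ln N\sim\tfrac12u_*^2.
\]
Every limit point $q\ge1$ of $u_N/u_*$ therefore satisfies
$\alpha q-\alpha^2/2=1/2$. That is, $q=\frac12(\alpha+\alpha^{-1})$.

\step{Step 3: Part (a).}
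The stated condition is $\alpha_N\to\infty$. The equivalence follows from (b)
and (c) by the subsequence argument that ended the previous proof.
\end{proof}

\section{Spike Irrelevance for General Entries}\label{sec:iid}

\subsection{Known Estimates}

Let $X=X_N$ be as in Theorem~\ref{thm:iid}, and let $\varsigma(z)$ be the least
singular value of $X-z$. Put
\[
 H^z=\begin{pmatrix}0&X-z\\(X-z)^*&0\end{pmatrix},\qquad \eta=N^{-3/4},\qquad
 \mathcal G^z=(H^z-\mathrm i\eta)^{-1},\qquad R_1=1+\frac{\ln N}{\sqrt N}.
\]
We write w.h.p.\ for ``with probability tending to one''. We use the following
special cases of known results. In them $\zeta>0$ is any fixed number.

\begin{enumerate}[label=(I\arabic*)]
\item \citep[Theorems~2.2 and~2.6]{cex2} The limit \eqref{eq:pure} holds, and
w.h.p.\ the spectral radius of $X$ is at most $1+\sqrt{\ln N/N}$.

\item \citep[Theorem~3.1]{cex1} For deterministic unit vectors
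$\mathbf x,\mathbf y\in\C^{2N}$, w.h.p.
\[
 \sup_{1\le|z|\le R_1}\left|\mathbf x^*\left(\mathcal G^z+
 \begin{pmatrix}0&\bar z^{-1}\\z^{-1}&0\end{pmatrix}\right)\mathbf y\right|
 \le N^{-1/4+\zeta}.
\]
We have inserted the deterministic approximation from (3.8), (3.9) and (3.15) of
that paper, at a cost $O(\eta^{1/3})$. The supremum follows from a union bound
on a polynomial grid, since $\mathcal G^z$ is $\eta^{-2}$-Lipschitz in $z$.

\item (\citealp[(1.7) and Section~4]{cex1}; \citealp[Section~3]{cex2})
For each sufficiently small fixed $\epsilon>0$, uniformly in
$\frac12\sqrt{\ln N}\le\sqrt N\delta(z)\le3\ln N$,
\[
 \Prob\bigl(\varsigma(z)\le N^{-3/4-\epsilon/2}\bigr)
 \le CN^{-\epsilon}e^{-N\delta(z)^2/2}+CN^{-10}.
\]

\item \citep[Theorem~2.1]{taovu} There is $B>0$ such that
$\Prob(\varsigma(z)\le N^{-B})\le CN^{-10}$ for all $|z|\le2$.

\item (Local circular law, \citealp{aek}) W.h.p.\ every disk of radius
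$N^{-1/2}$ centered in $|z|\le2$ contains at most $N^\zeta$ eigenvalues of $X$.
\end{enumerate}
We also use the standard fact that $\|X\|\le3$ w.h.p.

\subsection{Proof of Theorem~\ref{thm:iid}}

The secular equation and Rouch\'e's theorem are used as in \citet{tao} and
\citet{wu}. The main work is a resolvent bound that holds between the extreme
eigenvalues.

\begin{proof}
We may assume that $\epsilon$ is small. Put
$E(z)=U^*(z-X)^{-1}U-z^{-1}I_r$.

\step{Step 1: Removing the regularization.}
Every eigenvalue $\lambda$ of $H^z$ satisfies $|\lambda|\ge\varsigma(z)$, and so
\[
 \Bigl|\frac1\lambda-\frac1{\lambda-\mathrm i\eta}\Bigr|
 \le\Bigl(1+\frac\eta{\varsigma(z)}\Bigr)\Imag\frac1{\lambda-\mathrm i\eta}.
\]
The spectral theorem and the Cauchy--Schwarz inequality give
\[
 \bigl|\mathbf x^*\bigl((H^z)^{-1}-\mathcal G^z\bigr)\mathbf y\bigr|
 \le\Bigl(1+\frac\eta{\varsigma(z)}\Bigr)
 \bigl(\Imag(\mathbf x^*\mathcal G^z\mathbf x)\,
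 \Imag(\mathbf y^*\mathcal G^z\mathbf y)\bigr)^{1/2}.
\]
The lower left block of $(H^z)^{-1}$ is $(X-z)^{-1}$, and the deterministic
matrix in (I2) is Hermitian. Apply (I2) to the columns of $U$, padded with
zeros. W.h.p.,
\begin{equation}\label{eq:E1}
 \|E(z)\|\le N^{-1/4+\epsilon/8}\bigl(1+\eta/\varsigma(z)\bigr)
 \qquad\text{for all }1\le|z|\le R_1\text{ with }\varsigma(z)>0.
\end{equation}

\step{Step 2: A subharmonic estimate.}
Put $x_-=(u_*-3)/(2\sqrt N)$ and $\vartheta=N^{-1/2-\epsilon/4}$, and let
\[
 \mathcal V=\bigl\{|z|\le R_1+N^{-1/2}:\ \Real z\ge1+x_-
 \ \text{ or }\ |z|\ge R_1-N^{-1/2}\bigr\}.
\]
Since $\delta(1+x+\mathrm iy)\ge2x+y^2$,
\[
 \int_{\mathcal V}e^{-N\delta^2/2}\dd A
 \le CN^{-3/4}e^{-(u_*-3)^2/2}+e^{-(\ln N)^2}=N^{-1+o(1)}.
\]
The function
\[
 \psi(z)=\ln_+\bigl(\eta N^{-\epsilon/2}\|(z-X)^{-1}\|\bigr)
\]
is subharmonic off the spectrum of $X$. Let $\mathcal V'$ be the set of points
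of $\mathcal V$ at distance at least $\vartheta$ from the spectrum.
If $\|X\|\le3$ and $z\in\mathcal V'$, then
$\varsigma(z)\ge|\det(z-X)|/5^{N-1}\ge(\vartheta/5)^N$, so $\psi(z)\le N^2$.
By (I3) and (I4),
\[
 \E\Bigl[\mathbf 1_{\|X\|\le3}\int_{\mathcal V'}\psi\,\dd A\Bigr]
 \le B\ln N\int_{\mathcal V}\Prob(\psi(z)>0)\,\dd A+CN^{-8}
 \le N^{-1-\epsilon+o(1)}.
\]
Hence w.h.p.\ $\int_{\mathcal V'}\psi\,\dd A\le\pi\vartheta^2$.
By the sub-mean value inequality, $\psi(z)\le1$ whenever the disk of radius
$\vartheta$ about $z$ lies in $\mathcal V'$. For such $z$ with $|z|\le R_1$,
\eqref{eq:E1} gives
\begin{equation}\label{eq:E2}
 \|E(z)\|\le N^{-1/4+3\epsilon/4}.
\end{equation}
By (I1), this covers the circle $|z|=R_1$. Outside that circle $E$ is analytic
and vanishes at infinity, so the maximum principle extends \eqref{eq:E2} to
$|z|\ge R_1$. Thus w.h.p.\ \eqref{eq:E2} holds at every $z$ with
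$\Real z\ge1+x_-+\vartheta$ whose distance from the spectrum of $X$ is at least
$2\vartheta$.

\step{Step 3: Comparison of the spectra.}
We have
\[
 \det(z-A_N)=\det(z-X)\,\det(I-P/z)\,\det\bigl(I-zR(z)PE(z)\bigr).
\]
On $\Real z\ge1$ the middle factor is analytic and nonzero, and
$\|zR(z)\|\le1+K/d_N$. At the points described in Step~2, the last factor is
therefore $1+O(N^{-\epsilon/4})$. By (I1), w.h.p.\
$M_N^{(0)}\ge1+x_-+N^{-1/2}$. It follows that $M_N\le M_N^{(0)}+2\vartheta$.

Conversely, let $\lambda$ be a rightmost eigenvalue of $X$. By (I5), w.h.p.\ at
most $N^{\epsilon/8}$ eigenvalues lie within $N^{-1/2}$ of it. For each of them,
the radii of the circles about $\lambda$ passing within $2\vartheta$ of it form
an interval of length at most $4\vartheta$. So some circle about $\lambda$, of
radius at most $5N^{\epsilon/8}\vartheta$, stays at distance at least
$2\vartheta$ from the spectrum. By Rouch\'e's theorem it encloses an eigenvalue
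of $A_N$. Hence w.h.p.
\[
 |M_N-M_N^{(0)}|\le5N^{-1/2-\epsilon/8}.
\]
Together with (I1), this gives $S_N\Conv G$.
\end{proof}

\section{Discussion}

\subsection{Summary of Results}

For a rank-one spike $\sigma vv^*$ added to a Ginibre matrix, the regimes are as
follows. Here $\alpha=\lim(1-\sigma)^2\sqrt{2N/\ln N}$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Regime & Leading order of $M_N-1$ & Gumbel scale\\
\hline
$1<\alpha\le\infty$ & $\sqrt{\ln N/(8N)}$ & $(2N\ln N)^{-1/2}$\\
$0<\alpha\le1$ & $\frac12(\alpha+\alpha^{-1})\sqrt{\ln N/(8N)}$
 & $\alpha^{-1}(2N\ln N)^{-1/2}$\\
$\alpha=0$, $N(1-\sigma)^3\to\infty$
 & $\ln\bigl(N(1-\sigma)^3\bigr)\big/\bigl(2N(1-\sigma)^2\bigr)$
 & $\bigl(2N(1-\sigma)^2\bigr)^{-1}$\\
\hline
\end{tabular}
\end{center}
In the first row the limit of $S_N$ is $G-\ln(1-1/\alpha)$.

\subsection{Comparison with Prior Work}

The limit law of \citet{wu} is the case of Theorem~\ref{thm:main}(a) with $r=1$
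and $\sigma$ fixed. Our proof does not use that result. We prove convergence in
law only, and do not address the variance asymptotics also stated there.

The finite-$N$ identities \eqref{eq:exact} and \eqref{eq:dual} are due to
\citet{lz} and \citet{grela}. The new ingredient is
Proposition~\ref{prop:factor}. It evaluates them with relative error $o(1)$ in
the region where eigenvalues are rare, for spikes that approach the circle, and
at all separations of the points within that region.
Theorem~\ref{thm:iid} is a non-Hermitian counterpart of eigenvalue sticking for
deformed Wigner matrices \citep{ky}. For non-Gaussian entries we reach the
exponent $1/4$, but not the logarithmic factor or the crossover.

\subsection{The BBP Critical Point}

When $1-\sigma$ is of order $N^{-1/3}$, the Gumbel scale in \eqref{eq:explicit}
is comparable to $1-\sigma$ itself, and $\Gamma_N$ stays bounded.
The same exponent governs the emergence of the outlier for anti-Hermitian
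rank-one perturbations of Hermitian random matrices \citep{de,fkp}.
For $0\le1-\sigma=O(N^{-1/3})$, Theorem~\ref{thm:main}(c) shows that the spike
is relevant, but we do not identify a limit law.

\end{document}
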